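\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\wb}{\overline{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Minimum Volume Topic Identifiability by a Trace Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the minimum volume topic model of \citet{jang} recovers the true topics when the documents are sufficiently scattered in the topic simplex. The standard proof of this fact combines Hadamard's inequality with the arithmetic--geometric mean inequality. We replace both by one use of $\log t\le t-1$. The resulting bound is additive, and it also yields exact recovery for the hinge loss objective with a finite penalty. One hypothesis needs correcting: Jang and Hero describe their assumption in terms of the documents, but their proposition places it on the topic matrix. A counterexample shows that the latter version is false.
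\end{abstract}

\section{Introduction}

In Latent Dirichlet Allocation \citep{blei}, the word distribution of each document is a convex combination of $K$ topics. Many simplices contain the same documents, so a rule is needed to choose among them. Minimum volume topic modeling (MVTM), due to \citet{jang}, chooses the smallest. The main theorem of that paper, its Proposition~3.1, asserts that this rule finds the true topics under the sufficiently scattered condition of \citet{huang}.

The same rule has a longer history in hyperspectral unmixing \citep{craig,bioucas}. Its identifiability was proved by \citet{fu15} and, in parallel, by \citet{lin}. In both works it is the mixing weights that must be well spread. \citet{chen} prove the corresponding theorem for topic models. They also observe that scattering of the topic matrix leads to a simplex of \emph{maximum} volume, and \citet{qi} prove a theorem of that kind.

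The shortest proof we know is that of \citet{fu15}, which has become the standard one in nonnegative matrix factorization; see \citet{leplat} and \citet[Chapter~4]{gillis}. It bounds a determinant by a product of column norms, replaces the norms by column sums, and bounds the new product by the arithmetic--geometric mean (AM--GM) inequality. \citet{fu18} do without the last step, but for a program with a different normalization. We instead compare the determinant directly with a trace. This device is classical. It is used for John's ellipsoid \citep{ball}, and \citet{abdolali} apply it to a Gram matrix in a dual volume problem.

\subsection{Contribution}

We prove identifiability for both the exact and the relaxed MVTM program from one trace bound, applied to the \emph{square root} of a Gram matrix. The proof uses only basic linear algebra and $\log t\le t-1$, and it covers every vocabulary size and every radius for which the truth is feasible. The identifiability statement is known, and the contribution is the argument. It is much shorter than that of Jang and Hero. Against the already brief proof of Fu et al., the saving is one of two main steps, as Section~\ref{sec:compare} makes precise.

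We do not prove Proposition~3.1 of \citet{jang} as printed, because it is false (Proposition~\ref{prop:topics} below). We prove its full conclusion with the scattering assumption on the topic proportions. This matches their verbal explanation of the assumption, which asks for enough documents on the faces of the topic simplex.

\subsection{Notation}

Let $\D^{n\times p}$ denote the row-stochastic $n\times p$ matrices. As in the theorem of Jang and Hero, the corpus is noiseless:
\[
W=\theta\beta,\qquad \theta\in\D^{M\times K},\qquad \beta\in\D^{K\times V}.
\]
Here $\theta$ holds the true topic proportions of $M$ documents, the rows of $\beta$ are the true topics, and $2\le K\le V$. (The case $K=1$ is trivial.) The mean row of $W$ is $\wb$. We write $\one$ for an all-ones column and $e_k$ for a coordinate vector. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. Matrix inequalities are entrywise.

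\section{Proposed Approach}

Let the columns of $E\in\R^{V\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of the sample covariance of the documents, and put $\Wt=WE$. Throughout we make the assumption of Jang and Hero that $\rank\Wt=K$. Since $\Wt=\theta(\beta E)$, the matrix $\theta$ then has full column rank and $\beta E$ is invertible. Set $\gamma_0=(\beta E)^{-1}$.

\subsection{Topic Estimation}

MVTM searches over invertible $\gamma\in\R^{K\times K}$. The objective and the reported topic matrix are
\[
f(\gamma)=-\log\det(\gamma\gamma^T),\qquad
T(\gamma)=\one\wb+(\gamma^{-1}-\one\wb E)E^T .
\]
We describe each candidate relative to the truth by writing $\gamma=\gamma_0A$. Then
\begin{equation}\label{eq:change}
\Wt\gamma=\theta A,\qquad
f(\gamma)-f(\gamma_0)=-2\log|\det A|,\qquad
\Wt\gamma\one=\one\iff A\one=\one .
\end{equation}
The equivalence holds because $\theta\one=\one$ and $\theta$ has full column rank.

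The centered corpus $W-\one\wb=\theta(\beta-\one\wb)$ has rank at most $K$, so its rows lie in the span of the columns of $E$. Cancelling $\theta$ gives $(\beta-\one\wb)EE^T=\beta-\one\wb$. Hence, whenever $A\one=\one$,
\begin{equation}\label{eq:lift}
T(\gamma_0A)=\one\wb+A^{-1}(\beta-\one\wb)EE^T=A^{-1}\beta .
\end{equation}

\section{Minimum Volume Topic Modeling}

Consider the program
\begin{equation}\label{eq:mv}
\min_\gamma\ f(\gamma)\qquad\text{s.t.}\qquad \Wt\gamma\ge0,\quad \Wt\gamma\one=\one .
\end{equation}
The \emph{exact problem} of Jang and Hero, their (3), adds the constraint $T(\gamma)\in\D^{K\times V}$. Their \emph{relaxed problem} (5) adds $\sigma_{\min}(\gamma)\ge R^{-1}$ instead. We read their positivity constraints as weak inequalities, as their proofs do. We solve \eqref{eq:mv} itself, which settles both problems at once.

\subsection{Identifiability}

Define the \emph{slack} of $x\in\R^K$ by
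\[
s(x)=\one^Tx-\norm{x}.
\]
The following lemma says that the excess log volume of a candidate is at least the total slack of its columns.

\begin{lemma}\label{lem:trace}
Let $A\in\R^{K\times K}$ be invertible, with columns $a_1,\dots,a_K$ and with $\one^TA\one=K$. Then
\[
-\log|\det A|\ \ge\ \sum_{j=1}^K s(a_j).
\]
\end{lemma}

\begin{proof}
The positive definite matrix $P=(A^TA)^{1/2}$ has $\det P=|\det A|$ and $P_{jj}\le\norm{Pe_j}=\norm{a_j}$. Summing $\log t\le t-1$ over its eigenvalues gives
\[
\log|\det A|\ \le\ \tr P-K\ \le\ \sum_j\norm{a_j}-\sum_j\one^Ta_j . \qedhere
\]
\end{proof}

\noindent\textbf{Assumption 1} (\emph{sufficiently scattered}, \citealp{huang}). A nonnegative matrix $X$ with $K$ columns is sufficiently scattered if $Xx\ge0$ implies $s(x)\ge0$, with equality only when $x$ is a nonnegative multiple of some $e_k$.

\medskip
This is the usual two-part definition, since the second order cone is $\{s\ge0\}$ and its boundary is $\{s=0\}$.

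\begin{proposition}\label{prop:main}
Suppose that $\theta$ is sufficiently scattered and $\rank\Wt=K$. Then the solutions of \eqref{eq:mv} are exactly the matrices $\gamma_0\Pi$ with $\Pi$ a permutation matrix, and $T(\gamma_0\Pi)=\Pi^T\beta$. The same holds for the exact problem, and for the relaxed problem with any $R\ge\norm{\beta E}$.
\end{proposition}

\begin{proof}
By \eqref{eq:change} and \eqref{eq:lift}, each $\gamma_0\Pi$ is feasible for \eqref{eq:mv}, has value $f(\gamma_0)$, and reports $\Pi^T\beta$. Its least singular value is $\norm{\beta E}^{-1}$, so it is feasible for all three problems.

Now let $\gamma=\gamma_0A$ be feasible for \eqref{eq:mv} with $f(\gamma)\le f(\gamma_0)$. Then $\theta A\ge0$ and $A\one=\one$, and Lemma~\ref{lem:trace} gives
\[
0\ \ge\ -\log|\det A|\ \ge\ \sum_j s(a_j).
\]
By Assumption~1 every term is nonnegative. So every term vanishes, and each $a_j$ is a multiple of a coordinate vector. These $K$ vectors sum to $\one$, so they are $e_1,\dots,e_K$ in some order.
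\end{proof}

Jang and Hero leave the radius unspecified. The condition $R\ge\norm{\beta E}$ is the weakest possible: since $T(\gamma)E=\gamma^{-1}$, every $\gamma$ that reports a row permutation of $\beta$ has $\sigma_{\min}(\gamma)=\norm{\beta E}^{-1}$. The choice $R=\sqrt K$ always works, because the rows of $\beta$ have norm at most one.

\medskip
\noindent\textbf{Assumption 2} (\emph{separable}, \citealp{arora}). A nonnegative matrix $X$ with $K$ columns is separable if a positive multiple of every $e_k^T$ occurs among its rows.

\medskip
\noindent\textbf{Remark.} For separable $X$, the inequality $Xx\ge0$ forces $x\ge0$. Then $s(x)=\norm{x}_1-\norm{x}$, which is positive unless $x$ has at most one nonzero entry. Thus Proposition~\ref{prop:main} includes the case of separable $\theta$.

\subsection{Hinge Loss Formulation}

The MVTM algorithm is run on a penalized program, equation (9) of \citet{jang}, of the type introduced by \citet{bioucas}. With $\norm{X}_h=\sum_{i,j}\max(-X_{ij},0)$, it reads
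\begin{equation}\label{eq:hinge}
\min_\gamma\ f_\mu(\gamma)=f(\gamma)+\mu\norm{\Wt\gamma}_h
\qquad\text{s.t.}\qquad \Wt\gamma\one=\one,\quad\sigma_{\min}(\gamma)\ge R^{-1}.
\end{equation}
Lemma~\ref{lem:trace} has no sign hypothesis, so it applies here too. For this extension only, we use the error bound of \citet{hoffman}, in the usual manner of exact penalty arguments. It provides a finite $H$, depending only on $\theta$, such that every $x\in\R^K$ lies within Euclidean distance $H\norm{\theta x}_h$ of the cone $\{y:\theta y\ge0\}$.

\begin{proposition}\label{prop:hinge}
Suppose that $\theta$ is sufficiently scattered, $\rank\Wt=K$ and $R\ge\norm{\beta E}$. If $\mu>\mu_0:=2(1+\sqrt K)H$, then the solutions of \eqref{eq:hinge} are exactly the matrices $\gamma_0\Pi$.
\end{proposition}

\begin{proof}
The function $s$ is $(1+\sqrt K)$-Lipschitz and is nonnegative on the cone. Hence $2s(x)\ge-\mu_0\norm{\theta x}_h$ for all $x$. For feasible $\gamma=\gamma_0A$, Lemma~\ref{lem:trace} gives
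\[
f_\mu(\gamma)-f_\mu(\gamma_0)\ \ge\ \sum_j\big(2s(a_j)+\mu\norm{\theta a_j}_h\big)\ \ge\ (\mu-\mu_0)\norm{\theta A}_h .
\]
So $f_\mu(\gamma)\le f_\mu(\gamma_0)$ forces $\theta A\ge0$. The penalty then vanishes and Proposition~\ref{prop:main} applies.
\end{proof}

If every $e_k^T$ occurs at least $m\ge1$ times as a row of $\theta$, then $s(x)\ge\one^Tx-\norm{x}_1=-2\norm{x}_h\ge-(2/m)\norm{\theta x}_h$. In that case the same proof works with $\mu_0=4/m$.

\section{Proof Comparison}\label{sec:compare}

In our notation, the argument of \citet{fu15} rests on the chain
\[
|\det A|\ \le\ \prod_j\norm{a_j}\ \le\ \prod_j\one^Ta_j\ \le\ \Big(\frac1K\sum_j\one^Ta_j\Big)^K=1 .
\]
In effect it factors $A=UD$, where $D$ is the diagonal matrix of column sums. Hadamard's inequality gives $|\det U|\le1$, and AM--GM gives $\det D\le1$. These are two instances of one fact: a $K\times K$ matrix whose column norms sum to at most $K$ has determinant at most one in absolute value. The matrix $A$ already has this property, so the factorization is unnecessary, and the proof of Lemma~\ref{lem:trace} establishes the fact directly. The standard proof thus uses twice, by citation, what we prove and use once. We claim no novelty for the determinant inequality itself.

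The argument of \citet{jang} also needs a lemma that projects a relaxed solution onto the word simplex, to show that its topics are nonnegative. Proposition~\ref{prop:main} makes no use of the signs of the candidate topics, so that step disappears.

\subsection{Scattered Topic Matrices}

It remains to justify moving the assumption from $\beta$ to $\theta$. The proof of Jang and Hero uses the cone $\{x\in\R^K:x^T\beta\ge0\}$, so its hypothesis is Assumption~1 for $X=\beta^T$. (Their definition is typeset as $\{x:\beta x\ge0\}$. For $V>K$ that set contains a line and can never lie in the second order cone.)

\begin{proposition}\label{prop:topics}
Let $\beta\in\D^{K\times V}$ have rank $K$, with $\beta^T$ sufficiently scattered; for example, $\beta=[\,I_K\ \ 0\,]$.
\begin{enumerate}
\item[(a)] There is a corpus $W=\theta\beta$ with $\rank\Wt=K$ such that, for every $R>0$, no solution of the relaxed problem reports a row permutation of $\beta$.
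\item[(b)] For every corpus $W=\theta\beta$ with $\rank\Wt=K$, the matrices $\gamma_0\Pi$ are exactly the \emph{maximizers} of $f$ on the feasible set of the exact problem.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $M=K$ and $\theta=\frac12I+\frac1{2K}\one\one^T$. This is a symmetric stochastic matrix with eigenvalues $1,\frac12,\dots,\frac12$. The centered documents span a $(K-1)$-dimensional subspace of the row space of $\beta$. We may therefore choose $E$ to span that row space, and then $\rank\Wt=K$. The rest of the argument applies to every choice of $E$ with this rank.

Suppose that a feasible $\gamma$ has $T(\gamma)=\Pi\beta$. Then $\gamma^{-1}=\Pi\beta E$, so $f(\gamma)=f(\gamma_0)$ and $\norm{\beta E}\le R$. The matrix $\gamma_1=\gamma_0\theta^{-1}$ is also feasible, since $\Wt\gamma_1=I$ and $\norm{\gamma_1^{-1}}\le\norm{\theta}\,\norm{\beta E}\le R$. By \eqref{eq:change},
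\[
f(\gamma_1)=f(\gamma_0)-2(K-1)\log2<f(\gamma),
\]
so $\gamma$ is not a solution.

(b) Let $\gamma=\gamma_0Z^{-1}$ be feasible, and let $z_j^T$ be the rows of $Z$. By \eqref{eq:change} and \eqref{eq:lift}, $Z\one=\one$ and $Z\beta\ge0$. Hence $s(z_j)\ge0$ for all $j$, and Lemma~\ref{lem:trace} applied to $Z^T$ gives
\[
f(\gamma)-f(\gamma_0)=2\log|\det Z|\le-2\sum_js(z_j)\le0 .
\]
Equality forces each $z_j$ to be a multiple of a coordinate vector. As $Z\one=\one$ and $Z$ is invertible, $Z$ is then a permutation matrix. Conversely, every $\gamma_0\Pi$ is feasible and has value $f(\gamma_0)$.
\end{proof}

Part (b) is the maximum volume theorem of \citet{qi} in the present notation. It also locates the error in the proof of \citet{jang}. Their last display passes from $|\det Z|\le1$ to $-|\det Z|^{-2}\ge-1$, whereas the opposite inequality follows.

\section{Discussion}

Identifiability of MVTM comes down to one estimate: the excess log volume of a candidate simplex is at least the sum of $K$ slacks. Scattering of the documents makes each slack nonnegative, and only the true simplex makes them all zero. The same estimate handles the exact, relaxed and penalized programs, as well as the maximum volume criterion that suits scattered topics.

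These results concern global optima on noiseless data. They do not show that an iterative method reaches such an optimum. Error bounds under noise are given by \citet{chen} and \citet{barbarino}, and we have not examined whether the additive estimate shortens those analyses.

\end{document}
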